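# Maximum Split Clustering Under Connectivity Constraints: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N$ entities be given, together with their pairwise dissimilarities and a connected contiguity graph $H$. A partition of the entities is sought into $M$ clusters, each connected in $H$, with the largest possible split, i.e., smallest dissimilarity between entities of different clusters. Hansen, Jaumard, Meyer, Simeone and Doring (2003) proved two theorems on this problem: its recognition form is strongly NP-complete, and it can be solved for all $M$ in $\Theta(N^2)$ time when $H$ is a tree. We give short direct proofs of both. The first uses only Cook's theorem, and a variant of it shows that the problem is already hard for $M=2$. The second uses one identity and one loop over the rows of the dissimilarity matrix, with no minimum spanning tree.

**Keywords:** Constrained clustering; Connectivity; Split; Tree; NP-completeness.

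## 1 Introduction

The separation of the clusters of a partition is often measured by its split. In the absence of constraints, the single-linkage algorithm maximizes this criterion (Delattre and Hansen 1980). In regional or taxonomic applications, however, each cluster may have to be connected in a contiguity graph $H$. Hansen *et al.* (2003) studied the resulting problem. For recent work on connected clustering with other criteria, see Eube and Röglin (2026).

Theorem 1 of Hansen *et al.* states that the problem is strongly NP-complete. Their proof starts from the NP-completeness of the Steiner problem. It converts Steiner trees into partitions and back, by counting edges in spanning forests, and uses a separate proposition to adjust the number of clusters. The proof below starts from SATISFIABILITY and is a single chain of equivalences, in which $H$ is the incidence graph of a formula. Using an incidence graph with an added root is a standard device for Steiner problems (see Karp 1972; Garey and Johnson 1979).

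When $H$ is a tree, an $O(N^3)$ greedy algorithm is due to Maravalle and Simeone (1985); see also Maravalle, Simeone and Naldini (1997). Hansen *et al.* lowered the complexity to $\Theta(N^2)$ with their algorithm CTREE, whose correctness is their Theorem 2. This algorithm computes a second tree, namely a minimum spanning tree for the dissimilarities, and shrinks one path of $H$ for each of its edges. Its justification rests on a proposition proved by following the steps of Kruskal's algorithm. We show that the second tree and the paths can both be dispensed with. Each edge of $H$ has a split of its own, the best edges to delete are those of largest split, and all these splits are found by removing leaves one at a time.

The ingredients of this argument have precedents. The two papers of Maravalle and coauthors are known to us only through Hansen *et al.*; the greedy rule may well appear in them, and no priority is claimed for it. The split of an edge is a close relative of the cost of a replacement edge in a minimum spanning tree, for which Chin and Houck (1978) gave an $O(N^2)$ method. Replacing two rows of a matrix by their minimum is the usual single-linkage update (Johnson 1967). The contribution here is to obtain the theorems from these elementary ideas alone.

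Section 2 states the problem and proves its NP-completeness. Section 3 gives the identity for trees, and Section 4 the algorithm, from which the theorem on CTREE is recovered as a corollary. Section 5 concludes. The set covering algorithm and the heuristics of Hansen *et al.* are not considered.

## 2 Problem statement and complexity

We identify the entities with the vertices $v_1,\dots,v_N$ of the connected graph $H$. The dissimilarities form a symmetric nonnegative matrix $D=(d_{k\ell})$ with zero diagonal. A partition $P$ of the vertices is *connected* if each of its clusters induces a connected subgraph of $H$. Its *split* is

$$s(P)=\min\{d_{k\ell} : v_k \text{ and } v_\ell \text{ lie in different clusters of } P\},$$

with $\min\emptyset=\infty$. The optimization problem asks, for $M=2,\dots,N-1$, for a connected partition into $M$ clusters with maximum split. Its recognition form is as follows.

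CONNECTED MAX SPLIT GRAPH CLUSTERING

*Instance:* A graph $H$, a rational dissimilarity matrix $D$, a rational $s\ge 0$ and an integer $M$ with $1<M<N$.

*Question:* Does some connected partition into $M$ clusters have split at least $s$?

We use the theorem of Cook (1971) that SATISFIABILITY is NP-complete. An instance of that problem is a nonempty list of clauses, each a nonempty set of literals on variables $x_1,\dots,x_n$. The question is whether some truth assignment gives every clause a true literal.

**Theorem 1** CONNECTED MAX SPLIT GRAPH CLUSTERING *is strongly NP-complete, even if $H$ is connected and bipartite, all dissimilarities are 0 or 1, and $s=1$.*

**Proof:** A proposed partition can be checked in polynomial time, so the problem is in NP.

Given an instance of SATISFIABILITY, add the $n$ clauses $\{x_i,\bar x_i\}$ and a clause $K$ containing all $2n$ literals. Every assignment satisfies these new clauses. Take as entities the literals and the clauses, and join each clause in $H$ to its literals. This graph is connected and bipartite. Let the dissimilarity be 0 between two clauses and 1 between any other two distinct entities. Set $s=1$ and $M=n+1$, so that $1<M<N$.

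A partition has split at least 1 if and only if one cluster contains all the clauses. If the partition is connected, its other clusters are then single literals, because no two literals are adjacent. So the answer is YES if and only if $H-F$ is connected for some set $F$ of $n$ literals. As $K$ is adjacent to all literals, $H-F$ is connected if and only if every clause has a literal outside $F$. For the clauses $\{x_i,\bar x_i\}$, this condition says that the $n$ literals of $F$ belong to $n$ different variables, i.e., that $F$ is the set of false literals of an assignment. For the original clauses, it says that this assignment satisfies them.

The reduction is polynomial and produces no number larger than $N$, so the NP-completeness is strong. ∎

This completes the proof of the first theorem. The rest of the section gives two variants, which are not used later.

**Remark 1.** Hansen *et al.* note that the problem remains hard when $H$ is planar and when $H$ is bipartite. The above reduction can be made to meet both conditions at once. De Berg and Khosravi (2012) proved that SATISFIABILITY remains NP-complete for instances given with a planar drawing of the variable–clause incidence graph of the following kind. The variables $x_1,\dots,x_n$ lie in this order on a horizontal line. Each clause either has only positive literals and lies, with its edges, above the line, or has only negative literals and lies, with its edges, below it.

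For such an instance, with $n\ge2$, replace $K$ by the clauses $K_i=\{x_i,\bar x_i,x_{i+1},\bar x_{i+1}\}$, $1\le i<n$. Draw $x_i$ just above the line, $\bar x_i$ just below it, and the clause $\{x_i,\bar x_i\}$ between them. Draw $K_i$ on the line between variables $i$ and $i+1$. Then $H$ is planar. The clause $K$ served only to connect the literals outside $F$. When each variable has such a literal, the clauses $K_i$ connect them too, so the proof applies unchanged.

The second variant fixes the number of clusters. Encoding true and false literals by two connected sets is an idea used by van 't Hof, Paulusma and Woeginger (2009) for the 2-DISJOINT CONNECTED SUBGRAPHS problem.

**Proposition 1** *Theorem 1 remains true under the further restriction $M=2$.*

**Proof:** Let $A$ consist of the original clauses and $K$. Let $B$ consist of the clauses $\{x_i,\bar x_i\}$ and a second copy of $K$. Take as entities the members of $A$ and of $B$, all regarded as distinct, and two copies of each literal. Join each clause to both copies of each of its literals. Let the dissimilarity be 0 within $A$, within $B$, and between the two copies of a literal, and 1 between any other two distinct entities.

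Given a satisfying assignment, put the true literals with $A$ and the false ones with $B$. Each cluster is connected through its copy of $K$, and the split is 1.

Conversely, consider a connected partition into two clusters with split at least 1. A cluster made only of literals would contain two copies of some literal and no edge, which is impossible. Hence one cluster contains $A$ and the other contains $B$. Every clause has a neighbour in its own cluster. So the literals placed with $A$ meet every original clause and, because of $B$, include no pair $x_i,\bar x_i$. Making them true satisfies the formula. ∎

## 3 A combinatorial formulation for trees

From now on, $H$ is a tree. For a set $X$ of edges of $H$, let $P(X)$ be the partition into the components of $H-X$. It is connected and has $|X|+1$ clusters. Every connected partition has this form, $X$ being the set of edges that join different clusters.

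Define the *split of an edge* $e$ by

$$c(e)=s(P(\{e\})).$$

Thus $c(e)$ is the smallest dissimilarity between the two sides of $e$.

**Proposition 2** *For every set $X$ of edges of the tree $H$,*

$$s(P(X))=\min_{e\in X}c(e).$$

**Proof:** Two entities are separated by $P(X)$ if and only if the path joining them contains an edge of $X$, that is, if and only if they are separated by $P(\{e\})$ for some $e\in X$. Both sides are therefore the minimum of the same set of dissimilarities. ∎

## 4 Maximum split clustering on trees

By Proposition 2, it remains only to compute the splits of the edges. The following algorithm does so by repeatedly merging a leaf into its neighbour. Running times count each comparison of dissimilarities as one operation.

**Algorithm LEAF**

**Step 1. Numbering**

Number the vertices in breadth-first order, so that each $v_k$ with $k\ge2$ has exactly one neighbour $v_{p(k)}$ with $p(k)<k$. Let $e_k=\{v_k,v_{p(k)}\}$.

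**Step 2. Leaf removal**

**For** $k=N,N-1,\dots,2$ **do**

- $c_k\leftarrow\min\{d_{k\ell}:\ell<k\}$;
- for each $\ell<k$, set $d_{p(k)\ell}$ and $d_{\ell p(k)}$ to $\min\{d_{p(k)\ell},\,d_{k\ell}\}$.

**Step 3. Output**

Sort the edges $e_k$ by non-increasing $c_k$. For each $M$, output $P(X)$, where $X$ consists of the first $M-1$ edges, together with the value $c_k$ of the last of these edges.

**Theorem 2** *Let $H$ be a tree.*

*(a) For each $M\geq 2$, deleting $M-1$ edges with the largest splits gives a connected partition into $M$ clusters with maximum split.*

*(b) For each real $s$, let $X_s=\{e:c(e)\ge s\}$. Among the connected partitions with split at least $s$, the partition $P(X_s)$ is the unique one with the largest number of clusters.*

*(c) Algorithm* LEAF *finds the splits of all edges, and optimal partitions with their splits for all $M$, in $\Theta(N^2)$ time.*

**Proof:** By Proposition 2, $s(P(X))\ge s$ if and only if $X\subseteq X_s$. This gives (b). By the same proposition, an optimal $X$ of size $M-1$ is one whose smallest edge split is as large as possible. This gives (a).

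For (c), we show by induction on $N$ that $c_k=c(e_k)$ for all $k$. Since $v_N$ is a leaf, one side of $e_N$ is $\{v_N\}$, and so $c_N=c(e_N)$. Any other edge $e$ has $v_N$ and $v_{p(N)}$ on the same side. For each $v_\ell$ on the opposite side, the minimum defining $c(e)$ includes both $d_{N\ell}$ and $d_{p(N)\ell}$, and is unchanged when these two numbers are replaced by the smaller one. Hence $e$ has the same split in the tree $H-v_N$ with the updated matrix. The remaining passes of Step 2 are exactly those of the algorithm on this smaller instance, and the induction is complete.

Pass $k$ takes $\Theta(k)$ time. Renumbering and sorting take $O(N^2)$ time, and each partition is listed in $O(N)$ time. The total is $\Theta(N^2)$. ∎

**Example 1.** Let $H$ be the path $(v_1,v_2,v_3,v_4)$, with $d_{12}=9$, $d_{13}=8$, $d_{14}=6$, $d_{23}=7$, $d_{24}=4$ and $d_{34}=2$. The first pass gives $c_4=2$ and sets $d_{13}=6$, $d_{23}=4$. The second gives $c_3=4$ and sets $d_{12}=6$. The third gives $c_2=6$. The optimal partitions are $\{\{v_1\},\{v_2,v_3,v_4\}\}$, with split 6, and $\{\{v_1\},\{v_2\},\{v_3,v_4\}\}$, with split 4.

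**Remark 2.** No deterministic algorithm finds the optimal splits for all $M$ in $o(N^2)$ time. Indeed, let all off-diagonal dissimilarities be 1, so that the optimal split for $M=N-1$ is 1. If the dissimilarity of any one pair of vertices not adjacent in $H$ is changed to 0, then at least two edges have split 0, and this optimum falls to 0. The dissimilarities of all $(N-1)(N-2)/2$ such pairs must therefore be read.

Theorem 2 of Hansen *et al.* is phrased in terms of their own algorithm, and we now deduce it in that form. Algorithm CTREE computes a minimum spanning tree $T$ of the complete graph with edge lengths $d_{k\ell}$. It scans the edges $\{v_k,v_\ell\}$ of $T$ by non-decreasing length. For each of them, it contracts those edges of the path of $H$ from $v_k$ to $v_\ell$ which are not yet contracted. The current clusters are the sets of vertices contracted together.

**Corollary 1** *Let $H$ be a tree and $s$ a real number. Once* CTREE *has scanned exactly the edges of $T$ shorter than $s$, its current partition is $P(X_s)$. This partition is therefore connected, has split at least $s$, and has the largest number of clusters subject to these conditions.*

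**Proof:** An edge $e$ of $H$ has been contracted if and only if some edge of $T$ shorter than $s$ joins the two sides of $e$. This implies $c(e)<s$. Conversely, if $c(e)<s$, take $v_k$ and $v_\ell$ on opposite sides with $d_{k\ell}<s$. The path of $T$ between them has an edge $f$ joining the two sides. The length of $f$ is at most $d_{k\ell}$, since otherwise exchanging $f$ for $\{v_k,v_\ell\}$ would shorten $T$. So $e$ has been contracted. The uncontracted edges are thus those of $X_s$, and Theorem 2(b) applies. ∎

## 5 Conclusions

Both theorems of Hansen *et al.* (2003) can be proved directly from the definition of the split. On general graphs, deciding which single entities can be removed without disconnecting the others already expresses SATISFIABILITY, and a variant of this construction gives hardness for two clusters. On trees, the split of a partition is the smallest split of its deleted edges, and one leaf-removal loop finds the splits of all edges in optimal quadratic time.
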